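# Sustained collective firing in sparse networks of noisy spiking neurons: Bottlenecks versus average distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ identical FitzHugh–Nagumo neurons in their oscillatory regime, with independent noises of any fixed strength, coupled diffusively on an undirected network of bounded mean degree. We prove that on a ring the stationary mean potential ceases to oscillate as $N\to\infty$, for every fixed coupling strength. On a Watts–Strogatz network of degree at least four with any rewiring probability $p>0$, a coupling of order $p^{-2}$, independent of $N$, makes the neurons oscillate together up to an arbitrarily small mean-square error. This holds although the spectral gap vanishes for $p<1$. The order $p^{-2}$ is optimal if synchrony must be restored within a fixed time from all initial states with bounded second moments. In the same sense, a sequence of sparse networks can be synchronized at bounded coupling if and only if it has no macroscopic bottleneck. Neither the average distance nor the local structure up to any fixed radius decides whether collective firing persists.

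## 1. INTRODUCTION

Since the work of Watts and Strogatz (WS) [1], it has been expected that a small fraction of shortcuts lets a sparse network of oscillators act as one. Simulations of spiking neurons [2] and of phase oscillators [3] support this view, as does linear stability analysis [4]. The reason has been disputed. The effect is often attributed to the short average distance of small-world (SW) networks, but shorter distances can go together with poorer synchronizability [5].

Hasegawa [6] examined the question for noisy FitzHugh–Nagumo (FN) neurons responding to a pulse. Using a moment closure and simulations, he found that rewiring slightly increases synchrony for diffusive couplings. He argued that distance is not the cause, because the wiring enters his closed equations only through degree statistics and the clustering coefficient. This raises two questions about the underlying stochastic equations. Can shortcuts sustain a collective rhythm in a large noisy network at a fixed coupling strength? If so, which property of the network is responsible?

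Existing rigorous results do not answer these questions. Stability and contraction arguments [7–9] require the product of the coupling $K$ and the Laplacian spectral gap to be large. A WS network with $p<1$ contains arbitrarily long untouched arcs, so its gap tends to zero and the required $K$ diverges with $N$. Collective oscillations and strong-coupling synchrony of FN neurons have been established for all-to-all couplings [10,11]. For phase oscillators, long-time results are available on graphs of diverging degree [12] and, without noise, on good expanders [13]. Limit theorems on general sparse graphs concern bounded time intervals [14].

The purpose of this paper is to answer both questions for neurons that fire repetitively under a constant input. We use no closure, phase reduction or weak-noise assumption. We show that a ring has no stationary collective oscillation at any fixed $K$, whereas every $p>0$ gives one at a finite $K$. We then find a necessary and sufficient condition on a sparse network for such a rhythm to exist and for synchrony to recover from disturbances in bounded time.

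Several ideas are borrowed. That small dispersion makes the mean follow a single-neuron equation is used in [8,10,11]. We replace the spectral gap by a weak Poincaré inequality in the sense of [15], and absorb its error term in the cubic nonlinearity of the neuron. The absence of periodic phases in one dimension was argued heuristically in [16]. Our proof adapts the method of speeding up time, developed for particle systems and nondegenerate diffusions in [17–19], to unbounded variables with noise in one component only.

Section 2 defines the model and states three general estimates. Section 3 applies them to regular, SW and general sparse networks. Section 4 contains the conclusions. The estimates are proved in the appendices.

## 2. Sparse networks of FN neurons

### 2.1 Model and measures of synchrony

A network has $N$ sites, with $c_{ij}=c_{ji}\in\{0,1,2,\dots\}$ links between distinct sites $i$ and $j$. Its mean degree is at most a fixed number $Z$. Put $(Lu)_i=\sum_jc_{ij}(u_i-u_j)$. The dynamics is that of [6] with a constant input $I$:

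$$
\begin{aligned}
\mathrm dx_i&=[F(x_i)-cy_i+I-K(Lx)_i]\,\mathrm dt+\beta\,\mathrm dW_i,\\
\mathrm dy_i&=(bx_i-dy_i+e)\,\mathrm dt .
\end{aligned}\tag{1}
$$

Here $F(x)=kx(x-a)(1-x)$, the constants $k,b,c,d,\beta$ are positive, $K\ge0$, and the $W_i$ are independent Brownian motions. Throughout the paper we assume

$$
M:=\max F'<bc/d,\qquad F'(x_*)>d, \tag{2}
$$

where $x_*$ is the equilibrium potential of an isolated noiseless neuron. The first condition makes the equilibrium unique, and the two together make it repelling. With the parameters of [6] and $c=1$, they hold for $0.3\le I\le3$.

Moving the equilibrium to the origin and rescaling $y$, we get

$$
\begin{aligned}
\mathrm dx_i&=g_i(z)\,\mathrm dt+\beta\,\mathrm dW_i,\qquad g_i(z)=f(x_i)-\omega y_i-K(Lx)_i,\\
\mathrm dy_i&=(\omega x_i-dy_i)\,\mathrm dt,
\end{aligned}\tag{3}
$$

with $z_i=(x_i,y_i)$, $\omega=\sqrt{bc}$ and $f(x)=F(x_*+x)-F(x_*)$. The letters $a,b$ are free from now on. Since $f(x)=-k(x-x_0)^3+M(x-x_0)+\text{const}$ for some $x_0$,

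$$
(x-x')[f(x)-f(x')]\le M(x-x')^2-\tfrac k4(x-x')^4 . \tag{4}
$$

In particular, Eq. (3) has a unique global solution, which is a continuous function of the initial state and the noise path.

Let $\phi_t$ be the planar flow of one noiseless neuron, and let $\xi_\zeta(t)$ be the first component of $\phi_t\zeta$. The norm decreases outside a large disc, and a positive quadratic form increases near the origin. Hence a compact annulus absorbs all compact subsets of $\mathbb R^2\setminus\{0\}$. The intersection $\Gamma$ of its forward images is compact and invariant, avoids the origin, and attracts these subsets uniformly. If the neuron has a single limit cycle, $\Gamma$ is that cycle.

Fix any $T>0$, and write $\operatorname{var}_Tq=T^{-1}\int_0^Tq^2-(T^{-1}\int_0^Tq)^2$ for the temporal variance of a function $q$. Only the equilibrium has a constant potential on an interval. By compactness,

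$$
v:=\min_{\zeta\in\Gamma}\operatorname{var}_T\xi_\zeta>0 .
$$

For $u\in\mathbb R^N$ we set

$$
\langle u\rangle=\frac1N\sum_iu_i,\qquad \mu_n(u)=\langle(u-\langle u\rangle)^n\rangle,\qquad \mathcal E(u)=\frac1{2N}\sum_{i,j}c_{ij}(u_i-u_j)^2 .
$$

The network mean is $\bar z=(X,Y)=(\langle x\rangle,\langle y\rangle)$, and the dispersion is $D=\mu_2(x)$.

Stationary solutions exist by Lemma 1 below and the Krylov–Bogoliubov theorem. Our statements hold for each of them. For a stationary solution, define

$$
\rho_T=\mathbb E\operatorname{var}_TX,\qquad \gamma_T=\frac1N\sum_i\mathbb E\operatorname{var}_Tx_i,\qquad S_T=\frac{\rho_T}{\gamma_T}. \tag{5}
$$

The ratio $S_T\in[0,1]$ is the synchrony measure of Golomb and Rinzel [20]. It is the fraction of the single-neuron activity that survives in the mean potential. Its ensemble version, used in [6], is $S=(N\rho/\gamma-1)/(N-1)$, with $\rho=\operatorname{Var}X$ and $\gamma=\rho+\mathbb ED$. Since $\rho\ge\rho_T$ and $\gamma_T-\rho_T=\mathbb E\langle\operatorname{var}_T(x-X)\rangle\le\mathbb ED$, we have

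$$
1-S_T\le\mathbb ED/\rho_T,\qquad 1-S\le2\,\mathbb ED/\rho_T . \tag{6}
$$

We also ask whether synchrony recovers after a disturbance. Call a random initial state *admissible* if it is independent of the noise and $\max_i\mathbb E|z_i(0)|^2\le B$. Here $B$ is any fixed constant so large that all stationary states are admissible, which is possible by Lemma 1. Let $\mathcal D(t)$ be the supremum of $\mathbb ED(t)$ over admissible initial states.

**Definition.** A network with coupling $K$ is *$(\varepsilon,t)$-synchronized* if $\mathcal D(t)\le\varepsilon$ and every stationary solution has $\rho_T\ge v/2$. A sequence of networks with $N\to\infty$ is *synchronizable* if, for every $\varepsilon>0$, there are $K$ and $t$ for which all but finitely many of its members are $(\varepsilon,t)$-synchronized.

The condition on $\rho_T$ excludes networks whose neurons agree merely because they have fallen silent.

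Below, $C$ and $\theta$ are positive constants which may change from line to line. They may depend on the neuron parameters and on $\beta,T,B,Z$. They never depend on $N$, and they depend on $K$ only where we say so.

### 2.2 Equations of motion

Averaging Eq. (3) gives the exact equations

$$
\begin{aligned}
\mathrm dX&=\big[f(X)-\omega Y+\tfrac12f''(X)D-k\mu_3(x)\big]\mathrm dt+\beta N^{-1/2}\mathrm d\bar W,\\
\mathrm dY&=(\omega X-dY)\,\mathrm dt,
\end{aligned}\tag{7}
$$

where $\bar W$ is a standard Brownian motion. Rather than close the moment hierarchy, we bound it by means of the index

$$
\Lambda=\inf_{u\ \text{nonconstant}}\frac{K\mathcal E(u)+\mu_4(u)+1}{\mu_2(u)} . \tag{8}
$$

Without the last two terms of the numerator, $\Lambda$ would be $K$ times the spectral gap. With them, slow modes supported on few sites are discounted.

Write $\operatorname{cov}(u,u')=\langle uu'\rangle-\langle u\rangle\langle u'\rangle$. By Itô's formula, the drift of $D$ is

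$$
2\operatorname{cov}(x,f(x))-2\omega\operatorname{cov}(x,y)-2K\mathcal E(x)+\beta^2(1-1/N).
$$

Averaging Eq. (4) over all pairs of sites gives $2\operatorname{cov}(x,f(x))\le2MD-\frac k2\mu_4(x)$. With $A=\min(1,k/4)\Lambda-2M$, we obtain

$$
\mathrm dD\le\big[-AD-\tfrac k4\mu_4(x)-2\omega\operatorname{cov}(x,y)+1+\beta^2\big]\mathrm dt+\mathrm d\mathcal M, \tag{9}
$$

$$
\mathrm d\mu_2(y)=\big[2\omega\operatorname{cov}(x,y)-2d\,\mu_2(y)\big]\mathrm dt . \tag{10}
$$

Here $\mathcal M$ is a continuous local martingale with $\mathrm d[\mathcal M]=4\beta^2N^{-1}D\,\mathrm dt$.

The next two lemmas are proved in Appendix A.

**Lemma 1.** *For each integer $m\ge1$, uniformly in the network and in $K$,*

$$
\max_i\mathbb E|z_i(t)|^{2m}\le C_m\Big(1+e^{-\theta t}\max_i\mathbb E|z_i(0)|^{2m}\Big).
$$

*Every stationary solution satisfies $\max_i\mathbb E|z_i|^{2m}\le C_m$.*

**Lemma 2.** *Let $w\in\mathbb R^N$. Suppose that two continuous processes $z,z'$ obey Eq. (3) with the same noise at every site where $w_i\ne0$, except for extra drifts in the $x_i$-equations that differ by $h_i(t)$. Then $\delta=z-z'=(\delta^x,\delta^y)$ satisfies*

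$$
\frac{\mathrm d}{\mathrm dt}\sum_iw_i^2|\delta_i|^2\le(2M+1)\sum_iw_i^2|\delta_i|^2+\sum_iw_i^2h_i^2+K\sum_{i,j}c_{ij}(w_i-w_j)^2\delta_i^x\delta_j^x . \tag{11}
$$

*Moreover, for every deterministic initial state, the solution of Eq. (3) satisfies*

$$
\operatorname{Var}X(t)\le\beta^2e^{(2M+1)t}/N . \tag{12}
$$

### 2.3 Summary of the method

Our results rest on three propositions, proved in Appendices B, C and D. The first says that a large index produces a collective rhythm.

**Proposition 1.** *For every $\varepsilon>0$ there are $\Lambda_0,N_0,\theta>0$ with the following property. If $\Lambda\ge\Lambda_0$ and $N\ge N_0$, the network is $(\varepsilon,t)$-synchronized for all $t\ge1$. Every stationary solution has $S_T,S\ge1-\varepsilon$ and, with probability at least $1-e^{-\theta N}$,*

$$
\min_{\zeta\in\Gamma}\frac1T\int_0^T\frac1N\sum_i[x_i(t)-\xi_\zeta(t)]^2\,\mathrm dt\le\varepsilon . \tag{13}
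$$

By a union bound, Eq. (13) then holds with probability tending to one on exponentially many consecutive time windows, with $\zeta$ depending on the window.

The second proposition rules out a rhythm in locally one-dimensional networks. Let $\mathsf B(o,s)$ be the ball of radius $s$ about a site $o$. Call $o$ *$(r,\Delta)$-linear* if all degrees in $\mathsf B(o,r)$ are at most $\Delta$, and $|\mathsf B(o,s)|\le\Delta(1+s)$ for $0\le s\le r$.

**Proposition 2.** *Let $r\ge2$ be an integer, and let $q$ be the fraction of sites that are not $(r,\Delta)$-linear. Every stationary solution satisfies*

$$
\max(\rho_T,S_T)\le C\big[(\log r)^{-1/2}+q+C_rN^{-1/2}\big]^{2/3}, \tag{14}
$$

*where $C$ depends on $K,\Delta$, and $C_r$ on $K,\Delta,r$.*

The third says that a bottleneck prevents quick recovery.

**Proposition 3.** *Let $w,w'\in[0,1]^N$ have disjoint supports, with $\langle w^2\rangle,\langle w'^2\rangle\ge\alpha$ and $K\mathcal E(w),K\mathcal E(w')\le\eta$. If the network is $(\varepsilon,t)$-synchronized, then*

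$$
\sqrt{\alpha v}\le4\sqrt\varepsilon+Ce^{(M+1)t}\sqrt\eta . \tag{15}
$$

It remains to relate $\Lambda$ to the wiring. Let $|\partial U|$ be the number of links leaving a set $U$ of sites. For $0<\alpha\le1/4$, put

$$
h_\alpha=\min\{|\partial U|/N:\ \alpha N\le|U|\le N/2\}.
$$

**Lemma 3.** *We have $\Lambda^{-1}\le C\big[\alpha^{1/2}+(Kh_\alpha^2)^{-1/3}\big]$, with $C$ independent of $\alpha$.*

The proof is in Appendix E.

## 3. RESULTS

### 3.1 Regular couplings

For even $Z$, the regular network has a link from $i$ to $i+s$ for each $i\in\mathbb Z/N\mathbb Z$ and $1\le s\le Z/2$.

**Theorem 1.** *Assume Eq. (2). On the regular network, for every fixed $K$ and $\beta>0$, the stationary quantities $\rho_T$ and $S_T$ tend to zero as $N\to\infty$.*

*Proof.* Every site is $(r,Z)$-linear for every $r$. Let $N\to\infty$ and then $r\to\infty$ in Eq. (14). ∎

### 3.2 SW couplings

To construct the WS network, we rewire each link $(i,i+s)$ independently with probability $p$, moving its second end to an independent, uniformly chosen site. Loops are discarded and repeated links are kept. The expected number of either is bounded in $N$. "With high probability" (w.h.p.) refers to the choice of the network, as $N\to\infty$ with $p$ fixed.

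**Theorem 2.** *Assume Eq. (2), and let $Z\ge4$ be even and $\beta>0$.*

*(a) For every $\varepsilon>0$ there is a $\kappa_+$, independent of $p$, such that for each $p\in(0,1]$ the following holds w.h.p. For all $K\ge\kappa_+p^{-2}$, the WS network satisfies all conclusions of Proposition 1. In particular, it is $(\varepsilon,t)$-synchronized for all $t\ge1$, and $S_T,S\ge1-\varepsilon$.*

*(b) For every $t\ge1$ there is a $\kappa_->0$, independent of $p$, such that for each $p\in(0,1]$ the following holds w.h.p. No $K\le\kappa_-p^{-2}$ makes the WS network $(v/256,t)$-synchronized.*

*(c) For every fixed $K$ there is a $C_K$ such that, for each $p\in(0,1/2]$, w.h.p. $S_T\le C_K[\log(1/p)]^{-1/3}$.*

We need the following lemma, proved in Appendix E. Related expansion bounds for graphs with added shortcuts appear in [21,22].

**Lemma 4.** *For $Z\ge4$ and $0<\alpha\le1/4$, there is a $\theta_\alpha>0$ such that, for each $p\in(0,1]$, w.h.p. $h_\alpha\ge\theta_\alpha p$.*

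*Proof of Theorem 2.* (a) By Lemmas 3 and 4, w.h.p.

$$
\Lambda^{-1}\le C\big[\alpha^{1/2}+(\theta_\alpha^2Kp^2)^{-1/3}\big]\qquad\text{for all }K.
$$

Choose $\alpha$ small and then $\kappa_+$ large, and apply Proposition 1.

(b) Mark both ends of every rewired link, and also the sites $0$ and $\lfloor N/2\rfloor$, which divide the ring into two halves. W.h.p. at most $2ZpN$ sites are marked. Put $\ell=1/(32Zp)$.

Suppose first that $\ell\ge1$. Let $u_i=\min(1,n_i/\ell)$, where $n_i$ is the distance along the circle from $i$ to the nearest marked site. At most $(2\ell+1)2ZpN\le3N/16$ sites have $u_i<1$. Let $w$ and $w'$ be $u$ multiplied by the indicators of the two halves. Then $\langle w^2\rangle,\langle w'^2\rangle\ge1/4$ for large $N$. Both functions vanish at the ends of rewired links, and they change by at most $Z/(2\ell)$ along every other link. Thus $\mathcal E(w),\mathcal E(w')\le Cp^2$.

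If $\ell<1$, the indicators of the halves themselves satisfy these bounds, since their energies are at most $Z/2$ and $p>1/(32Z)$.

If the network is $(v/256,t)$-synchronized, Eq. (15) with $\alpha=1/4$ gives $\sqrt v/4\le Ce^{(M+1)t}\sqrt{Kp^2}$. This fails when $Kp^2$ is small enough.

(c) A site is $(r,Z)$-linear unless a marked site lies within circle distance $Zr/2$. Hence $q\le Crp$ w.h.p. Take $r=\lceil p^{-1/2}\rceil$ in Eq. (14). ∎

### 3.3 General sparse networks

We say that a sequence of networks has *no macroscopic bottleneck* if

$$
\liminf_{N\to\infty}h_\alpha>0\qquad\text{for every }\alpha\in(0,1/4]. \tag{16}
$$

In words, the network cannot be cut into two parts of size proportional to $N$ by removing $o(N)$ links. This is the edge version of the asymptotic expander property of [23].

**Theorem 3.** *Assume Eq. (2), and let $\beta>0$. A sequence of undirected networks of bounded mean degree is synchronizable if and only if it has no macroscopic bottleneck. In that case, for every $\varepsilon>0$, all conclusions of Proposition 1 hold for one fixed $K$ and all large $N$.*

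*Proof.* If Eq. (16) holds, choose $\alpha$ small and then $K$ large in Lemma 3, and apply Proposition 1.

If it fails, then along a subsequence there are sets $U$ with $\alpha N\le|U|\le N/2$ and $|\partial U|/N\to0$. Apply Proposition 3 to the indicators of $U$ and its complement. For fixed $K$ we have $\eta=K|\partial U|/N\to0$. Hence $(\varepsilon,t)$-synchronization for all large $N$ requires $\varepsilon\ge\alpha v/16$, whatever $K$ and $t$ are. ∎

The criterion does not involve the neuron parameters or the noise strength. The next theorem shows that it cannot be replaced by a short average distance, even among networks with the same local structure.

**Theorem 4.** *Assume Eq. (2), and fix $\beta>0$ and integers $Z,g\ge3$. For an unbounded set of sizes $N$, there are two connected $Z$-regular networks $G_N$ and $G_N'$ on $N$ sites, both without cycles of length at most $g$, such that:*

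*(a) the average distance of $G_N$ is at least $\theta N/(\log N)^2$, and the sequence $G_N$ is synchronizable;*

*(b) the diameter of $G_N'$ is $O(\log N)$, and $S_T\to0$ on $G_N'$ for every fixed $K$.*

*Proof.* For every large even $n$, there is a $Z$-regular graph $E_n$ on $n$ sites with girth greater than $g$ and $|\partial U|\ge\theta|U|$ for all $|U|\le n/2$. Indeed, a random regular graph has the first property with probability bounded below, and the second with probability tending to one [24]. Expansion gives $E_n$ diameter $O(\log n)$.

Fix one such graph, with $m$ sites, and delete a link that lies on a cycle. Call the result a *bead*. It is connected and has two sites of degree $Z-1$. Beads can be linked through these sites into a string, which can be inserted in place of any link. This preserves regularity, connectedness and the girth bound.

For $G'_N$, take a breadth-first spanning tree of $E_n$. Insert a string of $\lceil\log n\rceil$ beads into each of the at least $n/2$ links outside the tree. The resulting size $N$ is even, and the diameter is $O(\log N)$. For each fixed $r$, all but a fraction $O(r/\log n)$ of the sites lie more than $r$ beads from the ends of a string. These sites are $(r,2m)$-linear, and Proposition 2 gives (b).

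For $G_N$, put $n'=\lceil N/\log N\rceil$ and insert a string of $n'$ beads into one link of $E_{N-mn'}$. The string has $o(N)$ sites, so Eq. (16) holds and Theorem 3 applies. The middle third of the string is at distance of order $n'$ from all sites outside the string. The average distance is therefore at least of order $n'^2/N$. ∎

## 4. CONCLUSION AND DISCUSSION

For noisy, repetitively firing FN neurons with diffusive couplings, we have reached the following conclusions.

(1) Rewiring changes the behavior of a large network qualitatively. If $N\to\infty$ is followed by $K\to\infty$, then for $Z\ge4$ the stationary ratio $S_T$ tends to $0$ at $p=0$ and to $1$ at every $p>0$. The coupling needed to sustain the rhythm and to restore synchrony in a fixed time is of order $p^{-2}$.

(2) Synchronizability is equivalent to the absence of macroscopic bottlenecks. A spectral gap is not needed, because poorly connected regions that contain few neurons have little effect on the mean.

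(3) A short average distance is neither necessary nor sufficient, in agreement with the view of [5,6]. Local statistics do not decide the matter either. The two networks of Theorem 4 have the same size, degrees and clustering coefficient, so the closed equations of [6] are identical for them. Yet only one of them sustains a collective rhythm.

These results have some limits. They concern sustained firing, not the transient response to one pulse that was computed in [6]. The vanishing in Theorems 1, 2(c) and 4(b) is proved for the temporal ratio $S_T$, not for the ensemble ratio $S$. The order $p^{-2}$ is shown to be optimal only for recovery in a fixed time. For the stationary value of $S_T$ alone, we know that $K$ must diverge as $p\to0$ and that order $p^{-2}$ suffices. The exact order in that case remains open, as does the counterpart of Theorem 3 for sigmoid or directed couplings.

## APPENDIX A: Proofs of Lemmas 1 and 2

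*Lemma 1.* Start from a deterministic state, so that all moments are finite. Put $a_i=\mathbb Ex_i^{2m}$ and $b_i=\mathbb Ey_i^{2m}$. Young's inequality gives

$$
\dot b_i\le C'a_i-d\,b_i .
$$

By convexity, $2mx_i^{2m-1}(x_j-x_i)\le x_j^{2m}-x_i^{2m}$. The term $-2mkx_i^{2m+2}$ dominates all lower powers of $x_i$. Itô's formula and Young's inequality therefore give

$$
\dot a_i\le-K(La)_i-(C'+1)a_i+\tfrac d2b_i+C'' .
$$

This linear system has nonnegative off-diagonal coefficients. Hence $(a,b)$ is bounded by the solution $(\bar a,\bar b)$ of the corresponding equalities. By averaging, the same is true for random initial states.

At a site where $\bar a_i$ is maximal, $(L\bar a)_i\ge0$. Thus $G=\max\bar a_i+\max\bar b_i$ satisfies $\dot G\le-\min(1,d/2)G+C''$ almost everywhere. This proves the first claim.

For the second, apply the first to $\min(|z_i(t)|^{2m},n)$ with deterministic initial states, and integrate over the stationary law. Let $t\to\infty$ and then $n\to\infty$. ∎

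*Lemma 2.* The noise and the terms containing $\omega$ cancel in the derivative. We use Eq. (4), the bound $2\delta_i^xh_i\le(\delta^x_i)^2+h_i^2$, and the identity

$$
2\sum_iw_i^2u_i(Lu)_i=\sum_{i,j}c_{ij}\big[(w_iu_i-w_ju_j)^2-(w_i-w_j)^2u_iu_j\big]
$$

with $u=\delta^x$. This gives Eq. (11).

Now take $w\equiv1$. Shifting $W$ by $\int\psi$ adds the drift $h=\beta\psi$. By Eq. (11), it changes $X(t)$ by at most

$$
\beta N^{-1/2}e^{(M+1/2)t}\Big(\int_0^t\sum_i\psi_i^2\Big)^{1/2}.
$$

The Gaussian Poincaré inequality bounds the variance of a Wiener functional by the square of its Lipschitz constant under such shifts. This gives Eq. (12). ∎

## APPENDIX B: Proof of Proposition 1

We take $\Lambda$ large throughout, so that $A$ is comparable to $\Lambda$. Equation (9) and the bound $2|\operatorname{cov}(x,y)|\le D+\mu_2(y)$ give

$$
\frac{\mathrm d}{\mathrm dt}\mathbb ED\le-(A-\omega)\mathbb ED+\omega\,\mathbb E\mu_2(y)+1+\beta^2 .
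$$

Integrating and using Lemma 1, we get

$$
\mathcal D(t)\le C/\Lambda\qquad(t\ge1). \tag{B1}
$$

Small dispersion does not by itself prevent the mean from resting near the equilibrium, because the error terms in Eq. (7) do not vanish as $N\to\infty$. We exclude this by comparing exponential transition probabilities, in the manner of [25].

For this purpose we allow a deterministic control $u(t)$, with $|u|\le1$, to be added to the drift of every $x_i$. It adds $u$ to the drift of $X$ and leaves Eqs. (9) and (10) unchanged. Put $V=\langle x^2+y^2\rangle$.

**Lemma B1.** *There are $R\ge1$ and $C,\theta_0>0$ such that $\mathbb P(V(t)>R^2)\le Ce^{-\theta_0N}$ for every control, every deterministic initial state and all $t\ge V(0)$. The same bound holds for stationary solutions of Eq. (3).*

*Proof.* The drift of $V$ is at most $C_1-2dV$, and the rate of its quadratic variation is at most $4\beta^2V/N$. Put $\theta_0=d/(2\beta^2)$, $V_0=(C_1+1)/d$ and $\Phi=e^{\theta_0NV}$. The drift of $\Phi$ is at most

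$$
\theta_0N(C_1-dV)\Phi\le\theta_0N\big[-\Phi+(C_1+1)e^{\theta_0NV_0}\big].
$$

By localization and Fatou's lemma,

$$
\mathbb E\Phi(t)\le e^{\theta_0N(V(0)-t)}+(C_1+1)e^{\theta_0NV_0}.
$$

Markov's inequality gives the claim for any $R^2\ge V_0+1$. For stationary solutions, integrate the probability bound over the initial state and let $t\to\infty$. ∎

We take $R$ so large that $\Gamma$ lies in the disc of radius $R$, and set $\mathcal B=\{V\le R^2\}$.

**Lemma B2.** *Given $t_1>0$ and $\delta\in(0,1)$, there are $\Lambda_1,\theta>0$ such that the following holds for all $\Lambda\ge\Lambda_1$, all controls and all $z(0)\in\mathcal B$. With probability at least $1-3e^{-\theta N}$,*

$$
\sup_{t\le t_1}|\bar z(t)-\psi(t)|\le\delta,\qquad\int_0^{t_1}D\,\mathrm dt\le\delta .
$$

*Here $\psi$ is the trajectory of one noiseless neuron with the same control, started at $\bar z(0)$.*

*Proof.* The process $\exp[\frac N{2\beta^2}(\mathcal M_t-\int_0^tD)]$ is a positive local martingale. So $\mathcal M_t\le1+\int_0^tD$ for all $t$, except with probability at most $e^{-N/(2\beta^2)}$. On this event, the sum of Eqs. (9) and (10) yields

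$$
\int_0^{t_1}\big[(A-1)D+\tfrac k4\mu_4(x)\big]\mathrm dt\le R^2+(1+\beta^2)t_1+1 .
$$

Since $|\mu_3|\le(\mu_2\mu_4)^{1/2}$, we get $\int D\le C/\Lambda$ and $\int|\mu_3(x)|\le C\Lambda^{-1/2}$, with $C$ depending on $t_1$.

Also, $\sup_{t\le t_1}\beta N^{-1/2}|\bar W|\le\delta'$, except with probability at most $2e^{-N\delta'^2/(2\beta^2t_1)}$. The trajectory $\psi$ stays in a fixed disc. Until $|\bar z-\psi|$ reaches $1$, Eq. (7) and Gronwall's inequality give $|\bar z-\psi|\le C(\delta'+\Lambda^{-1/2})$. Choose $\delta'$ small and $\Lambda_1$ large. ∎

Put $r=\min\{1,\frac12\operatorname{dist}(0,\Gamma)\}$ and $\mathcal O=\{z\in\mathcal B:|\bar z|\ge r\}$.

*Step 1: Leaving $\mathcal O$ is unlikely.* Choose $t_0\ge R^2$ such that $\phi_{t_0}$ maps $\{r\le|\zeta|\le R\}$ to within $r/2$ of $\Gamma$. Lemmas B1 and B2, with $\delta=r/2$, give

$$
\mathbb P_z(z(t_0)\notin\mathcal O)\le Ce^{-\theta_1N}\qquad(z\in\mathcal O). \tag{B2}
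$$

The exponent $\theta_1$ is now fixed. It remains valid when $\Lambda$ is increased.

*Step 2: Entering $\mathcal O$ is much more likely.* Choose $\sigma\in(0,1]$ with $\sigma^2/\beta^2\le\theta_1/2$. For small $s\in(0,1]$, the control $u=\sigma\mathbf 1_{[0,s]}$ moves a noiseless neuron from the origin to a nonzero state at time $s$. By continuity, it moves a whole disc $|\zeta|\le r_1$ into a compact set that avoids the origin.

Use this control if $|\bar z(0)|\le r_1$, and use $u=0$ otherwise. Since $\Gamma$ attracts compact sets avoiding the origin, there is an integer $n\ge1$ such that $\psi(nt_0)$ is within $r/2$ of $\Gamma$ for every $z(0)\in\mathcal B$. For large $\Lambda$ and $N$, the two lemmas show that the controlled law satisfies $\mathbb P^u_z(z(nt_0)\in\mathcal O)\ge1/2$.

The Cameron–Martin formula gives

$$
\mathbb E_z\big(\mathrm d\mathbb P_z^u/\mathrm d\mathbb P_z\big)^2=\exp\Big(N\beta^{-2}\!\int u^2\Big)\le e^{\theta_1N/2}.
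$$

By the Cauchy–Schwarz inequality, the uncontrolled process therefore satisfies

$$
\mathbb P_z(z(nt_0)\in\mathcal O)\ge\tfrac14e^{-\theta_1N/2}\qquad(z\in\mathcal B). \tag{B3}
$$

*Step 3: The stationary law $\pi$ is concentrated on $\mathcal O$.* By stationarity,

$$
\mathbb P(z(0)\notin\mathcal O,\ z(nt_0)\in\mathcal O)=\mathbb P(z(0)\in\mathcal O,\ z(nt_0)\notin\mathcal O).
$$

The left side is at least $\frac14e^{-\theta_1N/2}\pi(\mathcal B\setminus\mathcal O)$ by Eq. (B3). The right side is at most $nCe^{-\theta_1N}$ by Eq. (B2). Together with Lemma B1, this gives $\pi(\mathcal O^c)\le Ce^{-\theta N}$.

*Step 4: Conclusion.* We may assume $\varepsilon\le v/16$. Given $\delta\in(0,1)$, choose $t_2$ so large that every noiseless trajectory starting in $\{r\le|\zeta|\le R\}$ stays within $\delta$ of some trajectory in $\Gamma$ during $[t_2,t_2+T]$. Apply Lemma B2 on $[0,t_2+T]$, and note that

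$$
\langle(x-\xi_\zeta)^2\rangle=D+(X-\xi_\zeta)^2 .
$$

For small $\delta$, Step 3 and stationarity give Eq. (13) with the stated probability, after decreasing $\theta$ and increasing $N_0$.

On the event (13), $(\operatorname{var}_TX)^{1/2}\ge\sqrt v-\sqrt\varepsilon\ge\frac34\sqrt v$. Hence $\rho_T\ge v/2$ for large $N$. Stationary states are admissible, so Eqs. (B1) and (6) give the remaining claims. ∎

## APPENDIX C: Proof of Proposition 2

In this appendix, constants may depend on $K$ and $\Delta$. We may assume that $r$ is large, since $\rho_T$ and $S_T$ are bounded. Let $z$ be stationary, let $o$ be $(r,\Delta)$-linear, and let $0\le\tau\le T$. Put $\nu=2M+1+K\Delta$ and $t=r/(4\nu)$. We first prove

$$
\mathbb E\,\big|\mathbb E[x_o(t+\tau)-x_o(t)\mid z(0)]\big|\le C(\log r)^{-1/2}. \tag{C1}
$$

We write $\|\cdot\|_n$ for the $L^n(\mathbb P)$ norm.

*Step 1: Distant forcing has little effect.* Let $G_o$ be the network induced on $\mathsf B(o,r)$, and let $|i|$ be the distance from $o$. Take $w_i=e^{-|i|/2}$ in Eq. (11). For neighbors, $(w_i-w_j)^2\le w_iw_j$, so the last term there is at most $K\Delta\sum w_i^2|\delta_i|^2$. Thus two solutions on $G_o$ with the same initial state and noise, and with extra drifts differing by $h$, satisfy

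$$
|\delta_o(t)|^2\le\int_0^te^{\nu(t-s)}\sum_ie^{-|i|}h_i(s)^2\,\mathrm ds . \tag{C2}
$$

Linear growth gives $\sum_{|i|\ge n}e^{-|i|}\le Ce^{-n/2}$ in $G_o$.

Let $z^0$ solve Eq. (3) on $G_o$, with the initial state and noise of $z$. The restriction of $z$ solves the same equations, with an extra drift due to the links leaving the ball. This drift acts only where $|i|=r$, and it is bounded in $L^2$ by Lemma 1. Hence

$$
\|x_o(t)-x^0_o(t)\|_2^2\le Ce^{\nu t-r/2}=Ce^{-r/4}. \tag{C3}
$$

*Step 2: Speeding up time.* For $0\le s\le t$, put

$$
\lambda(s)=\frac{\tau}{(1+t-s)\log(1+t)},\qquad \hat z(s)=z\Big(s+\int_0^s\lambda\Big).
$$

The function $\lambda$ is nondecreasing and at most $1$, and $\hat z(t)=z(t+\tau)$. The process $\hat z$ solves Eq. (3) with both drifts multiplied by $1+\lambda$ and with noise $\beta\sqrt{1+\lambda}\,\mathrm d\hat W$. Here $\hat W$ is a Brownian motion in the time-changed filtration.

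To restore the noise strength and the $y$-equation, we define corrections $a_i,b_i$, starting at zero, by

$$
\begin{aligned}
\mathrm da_i&=-a_i\,\mathrm ds+\beta\big(1-\sqrt{1+\lambda}\big)\mathrm d\hat W_i,\\
\mathrm db_i&=\big[-d\,b_i+\omega a_i-\lambda(\omega\hat x_i-d\hat y_i)\big]\mathrm ds .
\end{aligned}
$$

Both equations are linearly damped, and $\lambda$ is nondecreasing. With Lemma 1, this gives $\|a_i(s)\|_6+\|b_i(s)\|_6\le C\lambda(s)$.

By substitution, $\tilde z=\hat z+(a,b)$ solves Eq. (3) with noise $\beta\,\mathrm d\hat W$ and with the extra drift

$$
u_i=\lambda g_i(\hat z)-a_i+g_i(\hat z)-g_i(\tilde z)
$$

in the $x_i$-equation. We have $|f(x+a)-f(x)|\le C|a|(1+x^2+a^2)$, and degrees in the ball are at most $\Delta$. Hölder's inequality and Lemma 1 therefore give

$$
\|u_i(s)\|_2\le C\lambda(s)\qquad(|i|\le r). \tag{C4}
$$

*Step 3: Truncating the drift.* Put $u_i^*(s)=u_i(s)\mathbf 1\{|i|\le4\nu(t-s)\}$. Let $z^*$ solve the equations on $G_o$ from $z(0)$, with noise $\hat W$ and extra drift $u^*$. Compare it with the restriction of $\tilde z$, treating the links that leave the ball as in Step 1. Equations (C2) and (C4) give

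$$
\|\tilde x_o(t)-x_o^*(t)\|_2^2\le C\int_0^te^{-\nu(t-s)}\lambda(s)^2\,\mathrm ds+Ce^{-r/4}\le C(\log r)^{-2}.
$$

Since $\tilde x_o(t)=x_o(t+\tau)+a_o(t)$, it follows that

$$
\|x_o(t+\tau)-x_o^*(t)\|_2\le C/\log r . \tag{C5}
$$

*Step 4: The entropy cost.* We use the following fact [26]. If $W$ is a Brownian motion in some filtration and $\psi$ is progressively measurable, then the law of $W+\int\psi$ has relative entropy at most $\frac12\mathbb E\int|\psi|^2$ with respect to Wiener measure.

Given $z(0)$, the variables $x_o^*(t)$ and $x_o^0(t)$ are the same function of $\hat W+\beta^{-1}\int u^*$ and of $W$, respectively. Let $P^*$ and $P^0$ be their conditional laws. Relative entropy does not increase under maps, so $H=H(P^*|P^0)$ satisfies

$$
\mathbb EH\le C\int_0^t\lambda(s)^2(1+t-s)\,\mathrm ds=\frac{C\tau^2}{\log(1+t)} .
$$

The Cauchy–Schwarz inequality and the bound $\int(\sqrt{\mathrm dP^*}-\sqrt{\mathrm dP^0})^2\le H$ give

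$$
\Big|\int x\,\mathrm dP^*-\int x\,\mathrm dP^0\Big|\le\Big(2H\int x^2\,\mathrm d(P^*+P^0)\Big)^{1/2}.
$$

By Eqs. (C3), (C5) and Lemma 1, the last integral has bounded expectation. The expectation of the right side is thus at most $C(\log r)^{-1/2}$. Together with Eqs. (C3) and (C5), this proves Eq. (C1).

*Step 5: Conclusion.* For the remaining sites, the left side of Eq. (C1) is bounded by Lemma 1. Average over all sites, and use Eq. (12) conditionally on $z(0)$. By stationarity,

$$
\mathbb E|X(\tau)-X(0)|=\mathbb E|X(t+\tau)-X(t)|\le C\big[(\log r)^{-1/2}+q+C_rN^{-1/2}\big].
$$

Fourth moments are bounded, and $\mathbb EU^2\le(\mathbb E|U|)^{2/3}(\mathbb EU^4)^{1/3}$ for any random variable $U$. Since

$$
\operatorname{var}_TX=\frac1{2T^2}\int_0^T\!\!\int_0^T[X(s)-X(s')]^2\,\mathrm ds\,\mathrm ds',
$$

we obtain Eq. (14) for $\rho_T$.

At a site of degree at most $\Delta$, Eq. (3) gives $\|x_i(s)-x_i(0)\|_2\ge\beta\sqrt s-Cs$. Hence $\gamma_T\ge\theta(1-q)$. This proves the bound for $S_T$ when $q\le1/2$. Otherwise it follows from $S_T\le1$. ∎

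## APPENDIX D: Proof of Proposition 3

Let $z$ and $z'$ be independent copies of a stationary solution. Let $\tilde z$ be the solution that takes its initial state and noise from $z$ on the support of $w$, and from $z'$ elsewhere. All three initial states are admissible.

Apply Eq. (11) to $z-\tilde z$ with weight $w$ and $h=0$. After division by $N$, the expectation of the last term is at most $CK\mathcal E(w)\le C\eta$, by Lemma 1. Gronwall's inequality gives

$$
\mathbb E\langle w^2(x-\tilde x)^2\rangle\le C\eta\,e^{(2M+1)t}
$$

at time $t$. Write $X-\tilde X=(X-x_i)+(x_i-\tilde x_i)+(\tilde x_i-\tilde X)$, and use the triangle inequality for the seminorm $u\mapsto(\mathbb E\langle w^2u^2\rangle)^{1/2}$. We get

$$
\sqrt\alpha\,\|X(t)-\tilde X(t)\|_2\le2\sqrt\varepsilon+Ce^{(M+1)t}\sqrt\eta .
$$

With the weight $w'$, the same bound holds for $X'(t)-\tilde X(t)$. By independence, $\|X(t)-X'(t)\|_2^2=2\rho\ge2\rho_T\ge v$. Adding the two bounds gives Eq. (15). ∎

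## APPENDIX E: Proofs of Lemmas 3 and 4

*Lemma 3.* Let $m$ be a median of $u$, and put $u^+=(u-m)_+$. The sets $U_s=\{u^+>s\}$, $s\ge0$, have at most $N/2$ sites. Let $s_0$ be the least $s\ge0$ with $|U_s|<\alpha N$. For $s<s_0$, we have $|U_s|\le|\partial U_s|/(2h_\alpha)$. Integrating over $s$, and applying Hölder's inequality on $U_{s_0}$, we get

$$
\langle u^+\rangle\le\frac1{2Nh_\alpha}\sum_{\text{links}}|u_i^+-u_j^+|+\alpha^{3/4}\langle(u-m)^4\rangle^{1/4}.
$$

The same holds for $(u-m)_-$. Since $|m-\langle u\rangle|\le\mu_2^{1/2}\le\mu_4^{1/4}$, we have $\langle(u-m)^4\rangle\le16\mu_4$. There are at most $NZ/2$ links, so the Cauchy–Schwarz inequality gives

$$
\langle|u-m|\rangle\le h_\alpha^{-1}\sqrt{Z\mathcal E}+4\alpha^{3/4}\mu_4^{1/4}.
$$

By Hölder's inequality,

$$
\mu_2\le\langle|u-m|\rangle^{2/3}\langle(u-m)^4\rangle^{1/3}\le C\big[(Kh_\alpha^2)^{-1/3}(K\mathcal E\mu_4)^{1/3}+\alpha^{1/2}\mu_4^{1/2}\big].
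$$

Both $(K\mathcal E\mu_4)^{1/3}$ and $\mu_4^{1/2}$ are at most $K\mathcal E+\mu_4+1$. The claim follows from Eq. (8). ∎

*Lemma 4.* We keep only the links that originally had length $s=1$ or $2$, which can only decrease $h_\alpha$. Put $p_0=\alpha^2/5000$.

*Case $p\ge p_0$.* Fix an integer $n\in[\alpha N,N/2]$, and put $\pi_1=n/N$ and $\pi_0=1-\pi_1$. Let $U$ have $n$ sites and indicator $\sigma$. The link $(i,i+s)$ ends up not crossing the cut with probability $P(\sigma_i,\sigma_{i+s})$, where

$$
P(\sigma,\sigma')=(1-p)\mathbf 1\{\sigma=\sigma'\}+p\,\pi_\sigma\le1-p\alpha .
$$

Put $\lambda=p\alpha/4$ and $Q(\sigma,\sigma')=\lambda+(1-\lambda)P(\sigma,\sigma')$. By independence,

$$
\mathbb E\lambda^{|\partial U|}=\prod_iQ(\sigma_i,\sigma_{i+1})\,Q(\sigma_i,\sigma_{i+2}).
$$

The $2\times2$ matrix $Q$ has entries at most $1-3\lambda$ and column sums $1+\lambda$. Bound the second factors by $1-3\lambda$, and sum the first over all $\sigma\in\{0,1\}^N$ with $Q$ fixed. This gives

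$$
\sum_{|U|=n}\mathbb E\lambda^{|\partial U|}\le(1-3\lambda)^N\operatorname{tr}Q^N\le2e^{-2\lambda N}.
$$

By Markov's inequality and a sum over $n$, we have $h_\alpha\ge\lambda/\log(1/\lambda)$ except with probability at most $2Ne^{-\lambda N}$. For $p\ge p_0$, this bound is at least $\theta_\alpha p$.

*Case $p<p_0$.* Put $\ell=\lceil100/(\alpha p)\rceil$, and divide the ring into arcs of between $\ell$ and $2\ell$ sites. Call an arc *bad* if it contains a triangle $\{i,i+1,i+2\}$ of which at least two links have been rewired. Every other arc is connected by its surviving links. Arcs are bad independently, each with probability at most $6\ell p^2\le\alpha/8$. So w.h.p. the bad arcs contain at most $\alpha N/4$ sites.

Consider two disjoint unions of arcs $U',U''$ with $|U'|\ge\alpha N/2$ and $|U''|\ge N/4$. The number of links $(i,i+1)$ with $i\in U'$ that are rewired into $U''$ is binomial, with mean at least $p\alpha N/8$. By Chernoff's bound, it is below $p\alpha N/16$ with probability at most $e^{-p\alpha N/64}$. There are at most $3^{N/\ell}\le e^{p\alpha N/90}$ such pairs. So w.h.p. every pair is joined by at least $p\alpha N/16$ links.

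Suppose that both events hold, and let $\alpha N\le|U|\le N/2$. If $|\partial U|\le\alpha N/(8\ell)$, then the arcs that are not bad and are split by $U$ contain at most $\alpha N/4$ sites, since each contains a crossing link. The arcs lying inside $U$ and those lying outside it then form a pair $U',U''$ as above, so $|\partial U|\ge p\alpha N/16$. Therefore

$$
h_\alpha\ge\min\Big\{\frac{\alpha}{8\ell},\frac{p\alpha}{16}\Big\}\ge\frac{\alpha^2p}{808}.
$$

∎
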